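# The integrability threshold for stochastic fictitious play with continuous action sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logit stochastic fictitious play is known to converge in two-player zero-sum games on compact intervals when rewards are bounded and Lipschitz continuous. We determine how far this hypothesis can be weakened on the scale of exponential moments. Let $\eta$ be the noise level, and assume only that the reward $r$ is measurable and that $\exp(\lambda|r|/\eta)$ is integrable for some $\lambda>1$. Beliefs are subject to a corresponding moment condition. There is then a unique logit equilibrium, and the logit best response dynamic converges to it. Stochastic fictitious play with empirical beliefs, however, converges almost surely in all such games if and only if $\lambda>2$. For square-summable learning rates with $n\alpha_n\to\kappa\in(0,\infty]$, the threshold is $(1+3\kappa)/(1+\kappa)$, read as $3$ when $\kappa=\infty$. One game on the unit square, smooth apart from logarithmic singularities on two edges, shows that none of these thresholds can be lowered. For an interval of noise levels its logit dynamic converges exponentially fast to an atomless equilibrium, while with positive probability the players' beliefs collapse to a point. The same thresholds hold for negative semi-definite single population games.

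*JEL classification:* C72; C73; D83

*Keywords:* Stochastic fictitious play; Continuous action set games; Unbounded rewards; Logit equilibrium; Non-convergence

## 1. Introduction

Games with a continuum of actions often have irregular rewards. Contests produce discontinuities, and logarithmic utility produces singularities. Neither feature arises with finitely many actions. In that setting stochastic fictitious play, introduced by Fudenberg and Kreps [3], can be analysed through a differential equation [1], and it converges in two-player zero-sum games at every noise level [4,5].

Perkins and Leslie [11] carry this conclusion over to compact intervals of actions, by developing stochastic approximation for measure-valued beliefs. They prove convergence in two-player zero-sum games (their Theorem 4.7) and in negative definite single population games (their Theorem 5.4). Both results require bounded, Lipschitz continuous rewards, as does the later analysis of actor–critic learning by Perkins, Mertikopoulos and Leslie [12]. More is known in continuous time. Lahkar and Riedel [7] study the logit dynamic in negative semi-definite games, and Lascu, Majka and Szpruch [8] prove its exponential convergence in zero-sum games with bounded rewards, without assuming continuity. One might expect the learning process to converge in any zero-sum game in which this dynamic does.

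We show that it need not, and we locate the point at which the two separate. Suppose that $\exp(\lambda|r|/\eta)$ is integrable for some $\lambda>1$, and that initial beliefs are admissible in the sense of Section 2. The logit dynamic then converges. Stochastic fictitious play with empirical beliefs converges almost surely if $\lambda>2$. In particular it converges for every bounded measurable reward, at every noise level. At $\lambda=2$ it can fail with positive probability. For square-summable learning rates with $n\alpha_n\to\kappa\in(0,\infty]$ the threshold is

$$\lambda^*(\kappa):=\frac{1+3\kappa}{1+\kappa},\qquad \lambda^*(\infty):=3. \tag{1.1}$$

Thus giving more weight to recent observations shrinks the class of games in which equilibrium is learned. We decide the case of equality only for empirical beliefs.

The source of the threshold is as follows. A logit response can lie $2/(\lambda-1)$ times as deep in the singular part of the action set as the belief that prompted it. Stakes can therefore grow like $n^{\kappa(3-\lambda)/(\lambda-1)}$. If this growth is sublinear, single observations become negligible and the zero-sum structure restores equilibrium. Otherwise the latest observation can remain influential, and the players can outbid each other for ever.

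Some ingredients are borrowed. Our Lyapunov function is the one used by Leonardos, Piliouras and Spendlove [9, Theorem 4.1] for Q-learning in finite games. The supermartingale argument is that of Robbins and Siegmund [13], and the existence proof uses the device of Minty [10]. The examples are versions of Wald's game of naming the larger number [14], with growing stakes. Discretisations of stable systems are known to diverge in other settings when coefficients grow quickly [6]. To our knowledge the threshold (1.1), and the results on both sides of it, are new.

Section 2 describes the model and Section 3 treats the logit dynamic. Section 4 proves convergence above the threshold. Section 5 gives the two counterexamples and the resulting characterisation, and Section 6 concludes. Longer proofs are in Appendices A, B and C.

## 2. Stochastic fictitious play with unbounded rewards

We begin with a single population, since the two-player model will be a special case. Let $A$ be a Polish space with a Borel probability measure $\mu$. The leading case is an interval with normalised Lebesgue measure. We use one symbol for a measure and its $\mu$-density. Let $r:A\times A\to\mathbb R$ be Borel measurable, and write $r(x,P)=\int r(x,y)P(\mathrm dy)$ and $r(Q,P)=\int r(x,P)Q(\mathrm dx)$. Fix $\eta>0$ and $\lambda>1$, and assume

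$$M:=\iint \exp\{\lambda|r(x,y)|/\eta\}\,\mu(\mathrm dx)\mu(\mathrm dy)<\infty. \tag{$\mathrm E_\lambda$}$$

Define

$$g(y):=\log\int\exp\{\lambda|r(x,y)|/\eta\}\,\mu(\mathrm dx),\qquad m(P):=\int g\,\mathrm dP .$$

Then $g\ge0$ and $\int e^g\,\mathrm d\mu=M$. A probability measure $P$ is *admissible* if $m(P)<\infty$, and $\mathcal P_g$ denotes the set of admissible measures. It contains $\mu$ and $\mu$-almost every point mass. If $r$ is bounded it contains every probability measure.

The logit best response to $P\in\mathcal P_g$ has density

$$L(P)(x):=\frac{e^{r(x,P)/\eta}}{Z(P)},\qquad Z(P):=\int e^{r(x,P)/\eta}\mu(\mathrm dx).$$

Lemma 3.1 shows that this is well defined. A *logit equilibrium* is a fixed point of $L$ in $\mathcal P_g$. We write $H(\cdot|\cdot)$ for relative entropy and $H(q)$ for $H(q|\mu)$.

**Definition 2.1.** *The game is* negative semi-definite *if $r(q-q',q-q')\le0$ whenever $H(q)$ and $H(q')$ are finite.*

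Learning rates are deterministic throughout, with $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Stochastic fictitious play starts from a given $P_0\in\mathcal P_g$ and follows

$$P_{n+1}=(1-\alpha_{n+1})P_n+\alpha_{n+1}\delta_{x_{n+1}}, \tag{2.1}$$

where $x_{n+1}$ has law $L(P_n)$ given the history $\mathcal F_n$. Since $g$ is finite almost everywhere, all the $P_n$ are almost surely admissible. *Empirical beliefs* are the case $\alpha_{n+1}=1/(n+c)$ with $c\ge1$, for which $\kappa=1$. We say that the process *converges to* $\pi$ if $P_n\to\pi$ weakly and $L(P_n)\to\pi$ in total variation.

Now consider a two-player zero-sum game on $(A^1,\mu^1)\times(A^2,\mu^2)$ in which Player 1 receives $r$. Condition $(\mathrm E_\lambda)$ is taken with respect to $\mu^1\otimes\mu^2$. Admissibility of a belief is defined using the reward and reference measure of the player who holds it. The players draw independently from their logit responses, and both beliefs are updated as in (2.1). Put

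$$A=A^1\times A^2,\qquad \mu=\mu^1\otimes\mu^2,\qquad \tilde r\big((x,y),(x',y')\big)=r(x,y')-r(x',y). \tag{2.2}$$

The reward $\tilde r$ is skew-symmetric, hence negative semi-definite. Its two terms are independent under $\mu\otimes\mu$, so it satisfies $(\mathrm E_\lambda)$ with the same $\lambda$. In the same way, a product of admissible beliefs is admissible. The logit response for $\tilde r$ is the product of the players' responses to the marginals, so the marginals of (2.1) are exactly the two-player process. The results of Sections 3 and 4 therefore cover two-player zero-sum games.

## 3. The logit best response dynamic

In Sections 3 and 4 and Appendices A and B, the game is negative semi-definite and satisfies $(\mathrm E_\lambda)$. We rescale $r$ so that $\eta=1$, and set

$$\theta:=1-1/\lambda,\qquad\beta:=2/(\lambda-1).$$

Norms $\|\cdot\|_a$ are those of $L^a(\mu)$. The letter $C$ denotes a finite constant whose value may change.

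### 3.1. Basic estimates

We use the entropy inequality [2, Section 1.4]: for probability measures $\nu,\nu'$ and measurable $f\geq0$,

$$\int f\,\mathrm d\nu\le H(\nu|\nu')+\log\int e^f\,\mathrm d\nu'. \tag{3.1}$$

**Lemma 3.1.** *If $\nu$ is a positive measure of mass at most one and $m(\nu)<\infty$, then*

$$\int\exp\Big\{\lambda\int|r(x,y)|\,\nu(\mathrm dy)\Big\}\mu(\mathrm dx)\le e^{m(\nu)}. \tag{3.2}$$

*For $P\in\mathcal P_g$ with $m=m(P)$,*

$$|\log Z(P)|\le \frac m\lambda,\qquad \|L(P)\|_\lambda\le e^{2m/\lambda},\qquad \int e^{\theta g}\,\mathrm dL(P)\le e^{\theta(\beta m+\log M)}. \tag{3.3}$$

**Proof.** By Jensen's inequality,

$$\exp\int\big(\lambda|r(x,y)|-g(y)\big)\nu(\mathrm dy)\le 1-\nu(A)+\int e^{\lambda|r(x,y)|-g(y)}\nu(\mathrm dy).$$

The right-hand side has $\mu$-integral one, which gives (3.2). Hence $\|e^{|r(\cdot,P)|}\|_\lambda\le e^{m/\lambda}$, and the first two bounds in (3.3) follow by Jensen's inequality. Hölder's inequality bounds the last integral by $\|L(P)\|_\lambda M^\theta$, and $2/\lambda=\theta\beta$. □

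In particular $L(P)$ has finite entropy and $m(L(P))\le\beta m(P)+\log M$. If $H(q)<\infty$, then (3.1) shows that $q$ is admissible and that

$$\lambda\int|r(x,y)|\,q(\mathrm dx)\le H(q)+g(y). \tag{3.4}$$

So $r(q,P)$ converges absolutely for $P\in\mathcal P_g$, and

$$H(q|L(P))=H(q)-r(q,P)+\log Z(P). \tag{3.5}$$

### 3.2. Equilibrium and global convergence

**Proposition 3.2.** *There is exactly one logit equilibrium $\pi$.*

The proof is in Appendix A. The Lyapunov function used in [11] involves the entropy of the belief, which is infinite at an atomic belief when $\mu$ is atomless. We instead compare the response with the equilibrium, and set

$$V(P):=H(\pi|L(P)),\qquad D(P):=H(L(P)|\pi).$$

Write $p=L(P)$. Applying (3.5) with $q\in\{p,\pi\}$ to the beliefs $P$ and $\pi$ gives $V(P)+D(P)=r(p-\pi,P-\pi)$. Since $r(p-\pi,p-\pi)\le0$,

$$r(p-\pi,p-P)\le-V(P)-D(P). \tag{3.6}$$

We also have

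$$V(P)\le2H(\pi)+2m(P),\qquad m(L(P))\le C\big(1+D(P)\big). \tag{3.7}$$

The first bound follows from (3.3)–(3.5). The second is (3.1) with $f=\theta g$, $\nu=p$ and $\nu'=\pi$.

**Proposition 3.3.** *From each $P(0)\in\mathcal P_g$, the logit dynamic $\dot P=L(P)-P$ has a unique solution in $\mathcal P_g$, differentiable in the norm $\|\nu\|_g:=\int(1+g)\,\mathrm d|\nu|$. It exists for all $t\ge0$, and $\|P(t)-\pi\|_{TV}=O(e^{-t/2})$.*

This is also proved in Appendix A.

## 4. Convergence of stochastic fictitious play

Write $m_n$, $V_n$ and $D_n$ for the values of $m$, $V$ and $D$ at $P_n$. We have no a priori uniform bound on $m_n$ when $\lambda\le3$. The next lemma, proved in Appendix B, shows that $m_n$ need only be small compared with $1/\alpha_{n+1}$. The term $-D$ in (3.6) then absorbs the unbounded part of the discretisation error.

**Lemma 4.1.** *There are $\varepsilon>0$ and $C<\infty$, depending only on the game and $\lambda$, such that on the event $\alpha_{n+1}(1+m_n)\le\varepsilon$,*

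$$\mathbb E[V_{n+1}|\mathcal F_n]\le V_n-\alpha_{n+1}\big(V_n+\tfrac12D_n\big)+C\alpha_{n+1}^2 .$$

**Proposition 4.2.** *Almost surely on the event that $\alpha_{n+1}(1+m_n)\le\varepsilon$ for all large $n$, the process converges to $\pi$.*

**Proof.** Fix $N$ and let $S_N:=\inf\{n\ge N:\alpha_{n+1}(1+m_n)>\varepsilon\}$. By Lemma 4.1,

$$V_n+\sum_{i=N}^{n-1}\alpha_{i+1}\big(V_i+\tfrac12D_i\big)+C\sum_{i>n}\alpha_i^2,\qquad n\ge N, \tag{4.1}$$

stopped at $S_N$, is a non-negative supermartingale. It is integrable by (3.3) and (3.7). Hence, almost surely on $\{S_N=\infty\}$, $V_n$ converges and $\sum\alpha_{n+1}V_n<\infty$. Thus $V_n\to0$, and Pinsker's inequality gives $L(P_n)\to\pi$ in total variation. Now take the union over $N$.

For the beliefs, define $Q_0=P_0$ and $Q_{n+1}=(1-\alpha_{n+1})Q_n+\alpha_{n+1}L(P_n)$. Then $Q_n\to\pi$ in total variation on the same event. For bounded measurable $f$, the difference $e_n=\int f\,\mathrm d(P_n-Q_n)$ satisfies

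$$\mathbb E[e_{n+1}^2|\mathcal F_n]\le(1-\alpha_{n+1})e_n^2+\alpha_{n+1}^2\sup f^2.$$

The same supermartingale argument gives $e_n\to0$ almost surely. Apply this to a countable convergence-determining family of bounded continuous functions. □

**Theorem 4.3.** *Consider a negative semi-definite or two-player zero-sum game satisfying $(\mathrm E_\lambda)$. Let $\kappa=\limsup n\alpha_n\in[0,\infty]$. If $\lambda>\lambda^*(\kappa)$, then from all admissible initial beliefs stochastic fictitious play converges almost surely to the logit equilibrium.*

**Proof.** Let $\xi_{n+1}=(g(x_{n+1})-\beta m_n-\log M)^+$. By (3.3), $\mathbb Ee^{\theta\xi_{n+1}}\le2$. Also

$$m_{n+1}\le\big(1+(\beta-1)\alpha_{n+1}\big)m_n+\alpha_{n+1}(\log M+\xi_{n+1}).$$

Fix $a\ge1$ and put $y_n=(\mathbb Em_n^a)^{1/a}$. Minkowski's inequality gives

$$y_{n+1}\le\big(1+(\beta-1)\alpha_{n+1}\big)y_n+C_a\alpha_{n+1}.$$

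For any $b\ge0$ with $b>\beta-1$, induction yields

$$y_n\le \max\Big\{m_0,\frac{C_a}{b-\beta+1}\Big\}\exp\Big\{b\sum_{i\le n}\alpha_i\Big\}.$$

If $\kappa=\infty$ then $\beta<1$, and we take $b=0$ and $a=2$. If $\kappa<\infty$, the hypothesis is equivalent to $\kappa(\beta-1)<1$, so we can choose $b$ with $b\kappa<1$. Then $\alpha_{n+1}y_n\le n^{-1+b\kappa+o(1)}$, and we take $a>1/(1-b\kappa)$.

In both cases $\sum_n\mathbb E(\alpha_{n+1}m_n)^a<\infty$. So $\alpha_{n+1}m_n\to0$ almost surely, and Proposition 4.2 applies. □

Bounded rewards satisfy $(\mathrm E_\lambda)$ for all $\lambda$. Theorem 4.3 therefore removes continuity, compactness and strict definiteness from the convergence theorems of [11].

Below the threshold convergence is still possible. For non-increasing learning rates, no counterexample can fail with probability one.

**Proposition 4.4.** *If $(\alpha_n)$ is non-increasing, then for every $\lambda>1$ and $P_0\in\mathcal P_g$ the process converges to $\pi$ with positive probability.*

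**Proof.** Choose $K\ge m_0$ with $\mu(g\le K)>0$. Condition on the event that $g(x_i)\le K$ for all $i\le N$, which has positive probability. Then $m_N\le K$. By (3.7) and (4.1), the conditional expectation of $\sum_{N\le i<S_N}\alpha_{i+1}D_i$ is bounded uniformly in $N$. If $S_N<\infty$, monotonicity of the rates gives

$$\varepsilon<\alpha_{N+1}(1+K)+\sum_{N\le i<S_N}\alpha_{i+1}^2\,g(x_{i+1}).$$

By (3.7), the right-hand side has conditional expectation at most $C(\alpha_{N+1}+\sum_{i>N}\alpha_i^2)$. This is less than $\varepsilon$ for large $N$, so $\mathbb P(S_N=\infty)>0$. Apply Proposition 4.2. □

## 5. Examples

In both examples the action set is $[0,1]$ with Lebesgue measure. Actions closer to zero represent larger stakes, and the player with the larger stake wins the sum of the two.

### 5.1. A game with a critical noise level

For $k\ge0$ let $s_k=k\log^2(k+1)$ and $d_k=s_{k+1}-s_k$. The $d_k$ increase, $d_k\ge\log^2(k+2)$, and $kd_k/s_k\to1$. Partition $(0,1]$ from right to left into intervals $I_0,J_0,I_1,J_1,\dots$ with

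$$|I_k|=c_0e^{-s_k},\qquad|J_k|=|I_{k+1}|/(k+1)^2,$$

where $c_0$ is a normalising constant. Let $(\chi_k)$ be a smooth partition of unity on $(0,1]$ with $\chi_k=1$ on $I_k$ and $\chi_k+\chi_{k+1}=1$ on $J_k$. Extend it by $\chi_k(0)=\chi_k(1)$. Define

$$r(x,y)=\sum_{j,k}\chi_j(x)\chi_k(y)\,a_{jk},\qquad a_{jk}=\operatorname{sgn}(j-k)\,(s_j+s_k). \tag{5.1}$$

This reward is skew-symmetric, and smooth on $(0,1]^2$. Put $s(x)=\sum_k s_k\chi_k(x)$. The interval lengths give $s(x)\le\log(1/x)+C$, so

$$|r(x,y)|\le s(x)+s(y)\le\log\frac1{xy}+C.$$

Hence $(\mathrm E_\lambda)$ holds whenever $1<\lambda<\eta$. Since $r(x,y)=-s(y)$ for $x\in I_0$, a belief $P$ is admissible exactly when $\int s\,\mathrm dP<\infty$, whichever such $\lambda$ is used.

**Theorem 5.1.** *Consider (5.1), as a two-player zero-sum game or as a single population game. Let $\eta>1$, let $n\alpha_n\to\kappa\in(0,\infty]$, and take any admissible initial beliefs.*

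(i) *The logit dynamic converges exponentially fast to the unique logit equilibrium, which is absolutely continuous.*

(ii) *If $\eta>\lambda^*(\kappa)$, stochastic fictitious play converges almost surely to this equilibrium.*

(iii) *If $\eta<\lambda^*(\kappa)$, then with positive probability the beliefs converge weakly to $\delta_0$.*

**Proof.** Parts (i) and (ii) follow from Propositions 3.2 and 3.3 and Theorem 4.3. For (iii) we show that, with positive probability, all actions at stage $n$ lie in $I_n$ for every $n\geq 1$. By skew-symmetry the calculation is the same for both players and for a single population.

Suppose that this has happened up to stage $n$. The belief is $w_0P_0+\sum_{k=1}^nw_k\delta_{x_k}$, where $x_k\in I_k$ and the weights are deterministic and sum to one. We have $a_{j0}=s_j$ and $|a_{jk}-a_{j0}|\le3s_k$. So the reward on $I_j$ against $P_0$ differs from $a_{j0}$ by at most $3\int s\,\mathrm dP_0$. Up to factors bounded above and below uniformly in $j$ and $n$, the probability of $I_j$ is therefore proportional to $e^{\psi(j)/\eta}$, where

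$$\psi(j)=\sum_{k=0}^nw_ka_{jk}-\eta s_j .$$

Let $T_n(j)=\sum_{k=j}^nw_ks_k$. Since $a_{jk}=s_j+s_k$ for $k<j$ and $a_{jk}\le s_j-s_k$ for $k\ge j$,

$$\psi(j)\le T_n(0)-(\eta-1)s_j-2T_n(j), \tag{5.2}$$

with equality for $j>n$.

Because $\eta<\lambda^*(\kappa)$, we can choose $\rho$ with $(\eta-1)/2<\rho<\kappa/(1+\kappa)$. The upper bound is read as one if $\kappa=\infty$. There is then an $n_0\geq1$ such that $\alpha_n(1-\rho)s_n\ge\rho d_n$ for $n\ge n_0$. We claim that

$$T_n(j)\ge\rho(s_{n+1}-s_j)\qquad\text{for } j\ge n_0,\ n\ge j-1 .$$

Both sides vanish at $n=j-1$. For $n\ge j$, induction gives

$$T_n(j)=(1-\alpha_n)T_{n-1}(j)+\alpha_ns_n\ge\rho(s_n-s_j)+\alpha_n(1-\rho)s_n\ge\rho(s_{n+1}-s_j).$$

As $T_n(j)$ is non-negative and non-increasing in $j$, it follows that $T_n(j)\ge\rho(s_{n+1}-s_j)-s_{n_0}$ for all $j\le n$. With $\delta=\min\{\eta-1,\,2\rho-\eta+1\}>0$, inequality (5.2) now yields

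$$\psi(n+1)-\psi(j)\ge\delta|s_{n+1}-s_j|-2s_{n_0}\qquad\text{for all }j.$$

Let $p$ be the response at stage $n+1$. Then

$$\sum_{j\ne n+1}p(I_j)\le C(n+1)e^{-\delta d_n/\eta}=O(n^{-2}).$$

The reward on $J_k$ is a convex combination of those on $I_k$ and $I_{k+1}$, so

$$p(J_k)\le(k+1)^{-2}\big(p(I_k)+p(I_{k+1})\big).$$

Hence $p(I_{n+1})=1-O(n^{-2})$. This conditional probability is positive and does not depend on the position of each $x_k$ within $I_k$. The product of these probabilities over all stages and players is therefore positive. On the resulting event the actions tend to zero, so the beliefs tend weakly to $\delta_0$. □

The single population example can be made negative definite, as required in [11, Theorem 5.4], by adding $|x-y|$ to the reward. Indeed, a signed measure $\nu$ of total mass zero satisfies

$$\iint|x-y|\,\nu(\mathrm dx)\nu(\mathrm dy)=-2\int_0^1\nu([0,z])^2\,\mathrm dz.$$

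The added term changes each response probability by a factor between $e^{-1/\eta}$ and $e^{1/\eta}$, so Theorem 5.1 continues to hold.

### 5.2. The boundary case

For empirical beliefs, Theorem 5.1 leaves only $\lambda=2$. There the moment bound in the proof of Theorem 4.3 allows stakes to grow only about linearly, and the construction above is no longer available. In Appendix C the players instead remain at each stake for a long period. They play a large auxiliary zero-sum game that regulates when they move on.

**Theorem 5.2.** *For every $\eta>0$ there is a two-player zero-sum game on $[0,1]^2$ satisfying $(\mathrm E_2)$ in which, from any admissible initial beliefs, both empirical beliefs converge weakly to $\delta_0$ with positive probability.*

We can now state the characterisation.

**Theorem 5.3.** *Fix $\eta>0$, $\lambda>1$ and the learning rates. Consider the assertion that stochastic fictitious play converges almost surely to logit equilibrium, from all admissible initial beliefs, in every two-player zero-sum game satisfying $(\mathrm E_\lambda)$.*

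(i) *For empirical beliefs, the assertion holds if and only if $\lambda>2$.*

(ii) *If $n\alpha_n\to\kappa\in(0,\infty]$, it holds for $\lambda>\lambda^*(\kappa)$ and fails for $\lambda<\lambda^*(\kappa)$.*

*The same is true for negative semi-definite single population games.*

**Proof.** Theorem 4.3 gives the positive statements. If $\lambda<\lambda^*(\kappa)$, choose $\eta'\in(\lambda,\lambda^*(\kappa))$, multiply (5.1) by $\eta/\eta'$, and apply Theorem 5.1. Theorem 5.2 covers $\lambda=2$ in (i), since logit equilibria are absolutely continuous. The construction (2.2) transfers the counterexamples to a single population. □

## 6. Discussion

In zero-sum games, logit learning requires no continuity of rewards. It does require control of their size, and more control than its mean dynamic needs. In the game (5.1) with $1<\eta<2$, the dynamic converges from every admissible belief. Yet with empirical beliefs both convergence and unending escalation have positive probability, by Proposition 4.4 and Theorem 5.1.

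The thresholds concern the whole class of games satisfying $(\mathrm E_\lambda)$, and particular games may converge under weaker conditions. Exponents below one do not even ensure that the process is defined: at $\eta=1$ the game (5.1) has exponential moments of every order less than one, but $Z(\delta_1)=\infty$. We have not settled the case $\lambda=\lambda^*(\kappa)$ for learning rates other than the empirical ones, and we have considered only the logit choice rule.

## Appendix A. Proofs of Propositions 3.2 and 3.3

**Proof of Proposition 3.2.** For each $q$ of finite entropy, let

$$K_q=\{p:H(p|L(q))\le H(q|L(q))\}.$$

This set of probability densities is convex and closed in $L^1(\mu)$. The ratios $p/L(q)$ are uniformly integrable under $L(q)$. Multiplication by $L(q)$ is an isometry from $L^1(L(q))$ to $L^1(\mu)$, so the Dunford–Pettis theorem shows that $K_q$ is weakly compact.

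By (3.2), $e^{(\lambda-1)|r(\cdot,q)|}$ is integrable under $L(q)$. Hence (3.1) shows that each $p\in K_q$ integrates $|r(\cdot,q)|$, and so has finite entropy. By (3.5), $K_q$ consists of the finite-entropy $p$ with

$$r(q-p,q)\le H(q)-H(p). \tag{A.1}$$

Take $q_1,\dots,q_l$ of finite entropy. Let $w$ be a symmetric Nash equilibrium of the finite symmetric game with rewards $r(q_i,q_j)-H(q_i)$, and set $p=\sum_j w_jq_j$. Negative semi-definiteness, the equilibrium property and convexity of $H$ give, in turn,

$$r(q_i-p,q_i)\le r(q_i-p,p)\le H(q_i)-\sum_jw_jH(q_j)\le H(q_i)-H(p).$$

So the sets $K_q$ have the finite intersection property, and some $\pi$ belongs to all of them.

Apply (A.1) with $p=\pi$ and with $\pi+t(q-\pi)$ in place of $q$. Using convexity of $H$, dividing by $t$ and letting $t\downarrow0$ gives $r(q-\pi,\pi)\le H(q)-H(\pi)$. By (3.5) this says that $H(\pi|L(\pi))\le H(q|L(\pi))$. The choice $q=L(\pi)$ shows that $\pi=L(\pi)$.

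If $P$ is any logit equilibrium, the left-hand side of (3.6) vanishes. Hence $V(P)=0$ and $P=\pi$. □

**Proof of Proposition 3.3.** Let $P\neq Q$ be probability measures with $m(P),m(Q)\le K$. Put $\delta=\|P-Q\|_g$, $u=r(\cdot,P)$ and $v=r(\cdot,Q)$. Applying (3.2) to $|P-Q|/\delta$ gives $\int e^{\lambda|u-v|/\delta}\mathrm d\mu\le e$, and so $\|u-v\|_{2/\theta}\le C\delta$. Hölder's inequality with exponents $2/\theta$, $2/\theta$ and $\lambda$ gives

$$\int(1+g)|e^v-e^u|\,\mathrm d\mu\le\int(1+g)|v-u|(e^u+e^v)\,\mathrm d\mu\le C_K\delta, \tag{A.2}$$

$$\int|e^v-e^u-e^u(v-u)|\,\mathrm d\mu\le\int(v-u)^2(e^u+e^v)\,\mathrm d\mu\le C_K\delta^2. \tag{A.3}$$

Since $Z\ge e^{-K/\lambda}$, (A.2) shows that $L$ is Lipschitz in $\|\cdot\|_g$ on the complete convex set $\{P\in\mathcal P_g:m(P)\le K\}$. It is also bounded there. The contraction principle, applied to

$$P(t)=e^{-t}P(0)+\int_0^te^{s-t}L(P(s))\,\mathrm ds, \tag{A.4}$$

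gives a unique local solution, which continues for as long as $m(P(t))$ remains bounded.

By (3.5) and (A.3), $V(Q)-V(P)=r(L(P)-\pi,Q-P)+O(\delta^2)$. The linear term is continuous in $\|\cdot\|_g$ by (3.4). So (3.6) gives $\dot V\le-V-D$ along the solution. Consequently

$$V(P(t))\le e^{-t}V(P(0)),\qquad\int_0^tD(P(s))\,\mathrm ds\le V(P(0)).$$

The second bound, with (3.7) and (A.4), keeps $m(P(t))$ bounded, so the solution is global. The first bound and Pinsker's inequality give $\|L(P(t))-\pi\|_{TV}=O(e^{-t/2})$. Substituting this in (A.4) completes the proof. □

## Appendix B. Proof of Lemma 4.1

**Lemma B.1.** *Let $\nu,\nu'$ be probability measures and let $W\ge0$. Suppose that $\int e^W\mathrm d\nu'\le M'$ and $\int e^W\mathrm d\nu\le e^K$, where $K\ge1$. For $0\le t\le1/(4K)$,*

$$\int W^2e^{tW}\,\mathrm d\nu\le3+9M'+24K\,H(\nu|\nu').$$

**Proof.** We use $w^2\le3e^{w/2}$ for $w\ge0$. On $\{W>4K\}$ the integrand is at most $3e^{3W/4}\le3e^{W-K}$, so this set contributes at most $3$.

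On the complement the integrand is at most $24Kf$, where $f=W^2\mathbf 1_{\{W\le4K\}}/(8K)$. Since $f\le W/2$,

$$\log\int e^f\,\mathrm d\nu'\le\int fe^f\,\mathrm d\nu'\le\frac1{8K}\int W^2e^{W/2}\,\mathrm d\nu'\le\frac{3M'}{8K}.$$

Now apply (3.1) to $f$. □

**Proof of Lemma 4.1.** Write $P=P_n$, $p=L(P)$, $\alpha=\alpha_{n+1}$ and $F(x,y)=r(x,y)-\log p(x)$. If $x_{n+1}=y$, then (3.5) gives

$$V_{n+1}-V_n=\alpha\,r(p-\pi,\delta_y-P)+\Big[\log\int e^{\alpha F(x,y)}p(\mathrm dx)-\alpha\int F(x,y)\,p(\mathrm dx)\Big].$$

Let $\varphi(z)=e^z-1-z$. Integrating over $y$, and using (3.6) and $\log z\le z-1$, we obtain

$$\mathbb E[V_{n+1}|\mathcal F_n]-V_n\le-\alpha(V_n+D_n)+\int\varphi(\alpha F)\,\mathrm d(p\otimes p). \tag{B.1}$$

Set

$$W_1=\theta|r(x,y)|,\qquad W_2=\theta(\log p(x))^+,\qquad W_3=\theta(\log p(x))^-,\qquad t=3\alpha/\theta.$$

Then $\alpha|F|\le t\max_iW_i$. As $\varphi(z)\le z^2e^{|z|}$, we have $\varphi(\alpha F)\le t^2\sum_iW_i^2e^{tW_i}$.

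For $q\in\{p,\pi\}$, Hölder's inequality gives

$$\int e^{W_1}\mathrm d(q\otimes q)\le\|q\|_\lambda^2M^\theta,\qquad\int e^{W_2}\mathrm dq\le\|q\|_\lambda\Big(\int\max\{p,1\}\,\mathrm d\mu\Big)^\theta\le2\|q\|_\lambda .$$

Also $\int e^{W_3}\mathrm dp\le2$. By (3.3), Lemma B.1 therefore applies with $\nu=p\otimes p$, $M'=C$ and $K=C(1+m_n)$, provided that $\alpha(1+m_n)$ is small enough. For $W_1$ and $W_2$ take $\nu'=\pi\otimes\pi$, so that $H(\nu|\nu')=2D_n$. For $W_3$ take $\nu'=\nu$. The last term of (B.1) is then at most

$$C\alpha^2+C\alpha^2(1+m_n)D_n .$$

Choose $\varepsilon$ so small that also $C\varepsilon\le1/2$. □

## Appendix C. Proof of Theorem 5.2

By rescaling we may take $\eta=1$.

*Step 1: the game.* Let $B=\log2$. For $k\ge1$ set

$$h_k=B(k^4+k^{7/2}),\qquad\Delta_k=h_{k+1}-h_k,\qquad a_k=k^4-k^2,\qquad b_k=k^4+k^2 .$$

Define $G_k(t)=2h_k/t-\log\cosh(\rho_k/t)$, where $\rho_k\geq0$ is chosen so that

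$$\big((k+1)^4-k^4\big)\,G_k\big((k+1)^4\big)=\Delta_k. \tag{C.1}$$

This equation requires $\log\cosh(\rho_k/(k+1)^4)=B+o(1)$. It is solvable for large $k$, and $\rho_k/k^4\to R:=\log(2+\sqrt3)$. Since $R<2B$, we have $\rho_k\le2h_k$ for large $k$. For the finitely many remaining $k$ put $\rho_k=0$. Then $0\le G_k(t)\le2h_k/t$ for all $k$ and $t>0$.

Partition $(0,1]$ from right to left into intervals of length proportional to $k^{-2}e^{-2h_k}$, called *levels* $k=1,2,\dots$. Divide level $k$ into equal subintervals, *labelled* by the vectors of $\mathbb F_2^{\ell_k}$, where

$$2^{\ell_k}\ge b_{k+1}^2\,2^{b_{k+1}}e^{4h_k}. \tag{C.2}$$

If $x$ has level $j$ and label $z$, and $y$ has level $k$ and label $z'$, let

$$r(x,y)=\begin{cases}\operatorname{sgn}(j-k)(h_j+h_k),&j\ne k,\\ \rho_k(-1)^{z\cdot z'},&j=k.\end{cases}$$

Put $r=0$ when $xy=0$. Since $|r|\le h_j+h_k$ and $\sum k^{-2}<\infty$, condition $(\mathrm E_2)$ holds. Rewards against level 1 show that the stake $h_k$ has finite mean under any admissible belief.

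*Step 2: two timing estimates.* Write $t=n+c-1$ for the total weight in the beliefs after $n$ stages. Uniformly for $t=k^4+O(k^3)$,

$$G_k(t)=B+o(1),\qquad G_k'(t)=-\frac{\gamma B+o(1)}{k^4},\qquad\gamma:=2-\frac{R\tanh R}{B}=0.354\ldots<\frac12 .$$

Suppose that $n=(k+1)^4+u$ with $u=O(k^3)$. By (C.1) and the mean value theorem,

$$(n-k^4\pm k^2)G_k(t)-\Delta_k=G_k(t)\Big[u\Big(1-\frac{4\gamma+o(1)}k\Big)\pm k^2\Big]+O(1).$$

Take $u\le-(k+1)^2$ with the plus sign, and $u\ge(k+1)^2$ with the minus sign. With $\delta=B(1-2\gamma)>0$ we obtain, for large $k$ and $n=k^4+O(k^3)$,

$$\Delta_k-(n-a_k)G_k(t)\ge\delta k\qquad\text{if }n\le a_{k+1}, \tag{C.3}$$

$$(n-b_k)G_k(t)-\Delta_k\ge\delta k\qquad\text{if }n\ge b_{k+1}. \tag{C.4}$$

*Step 3: the schedule.* Call level $j$ *allowed* at stage $l$ if $a_j<l\le b_{j+1}$. An action is *on schedule* if its level is allowed and its label is outside the linear span of the labels that the same player has already used at that level.

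Suppose that all actions up to stage $n$ are on schedule, where $b_k\le n<b_{k+1}$ and $k$ is large. At stage $n+1$ the allowed levels are $k$ and, if $n\ge a_{k+1}$, also $k+1$. Fix a player, and let $N_j$ count the opponent's past actions at level $j$. The schedule gives

$$N_j=0\ \ (j\ge k+2),\qquad N_{k+1}\le(n-a_{k+1})^+=O(k^2),\qquad n-b_j\le\sum_{i\ge j}N_i\le n-a_j\ \ (j\le k).$$

The opponent's labels $z'$ at level $j$ are linearly independent. For a uniformly distributed label $z$, the signs $(-1)^{z\cdot z'}$ are therefore independent and fair. So, for either player, these observations multiply the logit weight of level $j$ by $\cosh(\rho_j/t)^{N_j}$. The initial belief contributes $O(h_j/t)$ to the reward. Including the length of the level and the rewards against other levels, the log-probability of level $j$ is

$$\text{const}-\Gamma(j)+O(\log j+h_j/t), \tag{C.5}$$

where the constant does not depend on $j$ and

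$$\Gamma(j):=h_j+N_jG_j(t)+\frac2t\sum_{i>j}N_i(h_i+h_j).$$

All estimates below are uniform over on-schedule histories.

*Step 4: levels that are too high.* For $j\ge k+2$,

$$\Gamma(j)-\Gamma(k+1)=h_j-h_{k+1}-O(k^2).$$

By (C.5), level $j$ then has probability at most $e^{-(h_j-h_{k+1})/2}$. If level $k+1$ is not allowed, then $N_{k+1}=0$, and (C.3) gives

$$\Gamma(k+1)-\Gamma(k)=\Delta_k-N_kG_k(t)\ge\delta k .$$

*Step 5: levels that are too low.* Let $j<k$ and $v=(j/k)^4$. Each of the opponent's actions at a stage $l\in(b_{j+1},n]$ has level above $j$ and stake at least $B(l+l^{7/8})-O(k^3)$. Also $\Gamma(k)=h_k+O(k^3)$ and $t=k^4+O(k^3)$. Hence, for a constant $C_1$,

$$\begin{aligned}\Gamma(j)-\Gamma(k)&\ge h_j-h_k+\frac{2B}{k^4}\int_{j^4}^{k^4}(l+l^{7/8})\,\mathrm dl-C_1k^3\\&=Bk^4v(1-v)+Bk^{7/2}\Big[v^{7/8}(1-v)+\frac{1-v^{15/8}}{15}\Big]-C_1k^3 .\end{aligned}$$

If $j\le k/2$, the second term makes this at least $k^3$ for large $k$. If $k/2<j<k-K$, the first term is at least $BKk^3/16$. We fix $K$ so large that the difference is again at least $k^3$.

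It remains to treat $k-K\le j\le k-1$. Since $G_i(t)\le2h_i/t$,

$$\Gamma(j)-\Gamma(j+1)\ge(N_j+N_{j+1})G_j(t)-\Delta_j\Big(1+\frac2t\sum_{i>j+1}N_i\Big). \tag{C.6}$$

If $n\ge a_{j+2}$, then $N_j+N_{j+1}\ge a_{j+2}-b_j=(8+o(1))k^3$. Moreover $\Delta_j=(4B+o(1))k^3$ and $\sum_{i>j+1}N_i=O(k^3)$. So the right-hand side of (C.6) is at least $(4B+o(1))k^3$.

Otherwise $j=k-1$ and $N_{k+1}=0$. Then $N_{k-1}+N_k\ge n-b_{k-1}$. Applying (C.4) with $k-1$ in place of $k$ bounds the right-hand side of (C.6) below by $\delta(k-1)$.

Summing these differences, we conclude that $\Gamma(j)-\Gamma(k)\ge\delta(k-1)$ for every $j<k$.

*Step 6: conclusion.* For $j\le k+1$ the error in (C.5) is $O(\log k)$. By Steps 4 and 5, for large $k$ the probability of choosing a level that is not allowed is at most $e^{-\delta k/2}$.

Within an allowed level $j$, the expected reward varies by at most $2\rho_j\le4h_j$. Each label therefore has conditional probability at most $e^{4h_j}2^{-\ell_j}$. The player's earlier labels span at most $2^{b_{j+1}}$ vectors. By (C.2), the conditional probability of choosing one of them is at most $b_{j+1}^{-2}\le(n+1)^{-2}$.

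Since $k\sim n^{1/4}$, these bounds are summable in $n$. Choose $n_0$ so that their sum over $n\ge n_0$ and both players is less than one. At every stage some on-schedule subinterval is available, and logit densities are positive. So the first $n_0$ stages are on schedule with positive probability, and by the choice of $n_0$ all stages are on schedule with positive probability. On that event both players' actions tend to zero, and both beliefs converge weakly to $\delta_0$. □

## References

[1] M. Benaïm, M. Hirsch, Mixed equilibria and dynamical systems arising from fictitious play in perturbed games, Games Econ. Behav. 29 (1999) 36–72.

[2] P. Dupuis, R. Ellis, A Weak Convergence Approach to the Theory of Large Deviations, Wiley, 1997.

[3] D. Fudenberg, D. Kreps, Learning mixed equilibria, Games Econ. Behav. 5 (1993) 320–367.

[4] J. Hofbauer, E. Hopkins, Learning in perturbed asymmetric games, Games Econ. Behav. 52 (2005) 133–152.

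[5] J. Hofbauer, W. Sandholm, On the global convergence of stochastic fictitious play, Econometrica 70 (2002) 2265–2294.

[6] M. Hutzenthaler, A. Jentzen, P. Kloeden, Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients, Proc. R. Soc. A 467 (2011) 1563–1576.

[7] R. Lahkar, F. Riedel, The logit dynamic for games with continuous strategy sets, Games Econ. Behav. 91 (2015) 268–282.

[8] R.-A. Lascu, M. Majka, Ł. Szpruch, Entropic mean-field min-max problems via best response flow, arXiv:2306.03033, 2023.

[9] S. Leonardos, G. Piliouras, K. Spendlove, Exploration-exploitation in multi-agent competition: convergence with bounded rationality, arXiv:2106.12928, 2021.

[10] G. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[11] S. Perkins, D. Leslie, Stochastic fictitious play with continuous action sets, J. Econ. Theory 152 (2014) 179–213.

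[12] S. Perkins, P. Mertikopoulos, D. Leslie, Game-theoretical control with continuous action sets, arXiv:1412.0543, 2014.

[13] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.

[14] A. Wald, Generalization of a theorem by v. Neumann concerning zero sum two person games, Ann. Math. 46 (1945) 281–286.
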